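\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\title{\textbf{On the Sample Sizes Needed\\ by $\bs{L_2}$Boosting and the Lasso}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that $L_2$Boosting can need as many observations as there are variables to recover a parameter vector with two non-zero entries. For all $n$ and $p$ with $C\log p\le n<p$, we construct a correlation matrix $\bs\Sigma$ with the following property. With high probability, a design with $n$ independent $N(\bs 0,\bs\Sigma)$ rows allows basis pursuit and the Lasso to recover $(1,1,0,\ldots,0)^\top$, while $L_2$Boosting fails for every choice of step lengths and every stopping rule. The condition number of $\bs\Sigma$ stays bounded as long as $n/p$ stays away from $1$. This strengthens a theorem of Vogt, whose counterexample is a single badly scaled matrix with $p=n+1$ and growing sparsity.
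\end{abstract}

\section{Introduction}

The purpose of this paper is to determine how far $L_2$Boosting can fall behind basis pursuit \cite{CDS} and the Lasso \cite{Tib} when the design is random. We work in the noiseless linear model
\begin{equation}\label{model}
\bs Y=\bs X\bs\beta ,
\end{equation}
with a design matrix $\bs X\in\reals^{n\times p}$, $n<p$, and a parameter vector $\bs\beta\in\reals^p$ whose active set $S=\{j:\beta_j\neq0\}$ has $s$ elements. The two $\ell_1$-methods recover $\bs\beta$ whenever $\bs X$ has the restricted nullspace property $\mathrm{RN}(S,L)$ with $L\ge1$. Vogt \cite{Vogt} proved that no value of $L$ gives such a guarantee for $L_2$Boosting. His counterexample has $p=n+1$, sparsity $s=\sqrt n>L$, and column norms ranging from $1$ to about $n^{5/4}$. It leaves open whether the failure can occur with bounded sparsity, or for the well-conditioned Gaussian designs on which much of high-dimensional statistics is built.

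We prove that it can occur under both restrictions at once, and with probability close to one. In precise terms, let $C\log p\le n<p$. We construct a correlation matrix $\bs\Sigma$ with condition number at most $C(1-n/p)^{-5}$ and draw the rows of $\bs X$ independently from $N(\bs0,\bs\Sigma)$. With probability at least $1-1/p$, the design satisfies a restricted eigenvalue condition with an absolute constant, and yet all iterates of $L_2$Boosting stay at distance at least $n^{-C}$ from $\bs\beta=(1,1,0,\ldots,0)^\top$. Thus, for any fixed $\varepsilon>0$, there is a class of Gaussian designs with bounded condition number on which $O(\log p)$ observations suffice for the Lasso, while $(1-\varepsilon)p$ observations do not suffice for $L_2$Boosting. Neither the sparsity $s=2$ nor the restriction $n<p$ can be improved.

The two kinds of methods are often regarded as nearly interchangeable. Efron et al.\ \cite{Efron} showed that forward stagewise regression and the Lasso have the same path under a positive cone condition, and Su et al.\ \cite{Su} study boosting through minimum $\ell_1$-norm interpolation. Apart from \cite{Vogt}, the negative results closest to ours come from approximation theory. DeVore \& Temlyakov \cite{DT} gave a dictionary in which a sum of two elements is approximated only at a polynomial rate. Livshitz \cite{Liv} states a polynomial lower bound for a finite sum in a dictionary with bounded cumulative coherence, and Klusowski \& Siegel \cite{KS} determined the worst-case rate over the variation space. These results concern the decay of the residual for deterministic dictionaries in infinite dimensions. In our setting the residual does tend to zero, geometrically fast for a constant step length, and the question is which solution of \eqref{model} is reached.

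\section{Notation and definitions}

\subsection{Notation}

For $\bs b\in\reals^p$ and $\mathcal T\subseteq\{1,\ldots,p\}$, the vector $\bs b_{\mathcal T}$ agrees with $\bs b$ on $\mathcal T$ and vanishes elsewhere. The $j$-th column of a matrix $\bs X$ is $\bs X_j$. Besides the $\ell_q$-norms, we use the norms
\[ \|\bs b\|_{(t)}=\|\bs b\|_2+t^{-1/2}\|\bs b\|_1,\qquad t=1,2,\ldots \]
The total variation of a real sequence $(u^{[k]})$ between the times $k_0$ and $k_1$ is $\TV_{[k_0,k_1]}u=\sum_{k_0\le k<k_1}|u^{[k+1]}-u^{[k]}|$. The letters $c$ and $C$ stand for positive absolute constants which may change from line to line. The constants hidden in $O(\cdot)$ are absolute as well.

\subsection{$\bs{L_2}$Boosting}

$L_2$Boosting \cite{Fri} is also called matching pursuit \cite{MZ} or the pure greedy algorithm \cite{DT}. Its prediction error in high-dimensional linear models is analysed by B\"uhlmann \cite{Buhl} and, under sparse eigenvalue conditions, by Luo et al.\ \cite{LSK}.

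The algorithm starts at $\bs\beta^{[0]}=\bs0$. Step $k=0,1,\ldots$ leads from time $k$ to time $k+1$. It forms the residual $\bs R^{[k]}=\bs Y-\bs X\bs\beta^{[k]}$, selects an index $j$ which attains
\begin{equation}
\lambda_k=\max_{1\le j\le p}\frac{|\langle\bs R^{[k]},\bs X_j\rangle|}{\|\bs X_j\|_2},
\end{equation}
and adds $\nu_k\langle\bs R^{[k]},\bs X_j\rangle/\|\bs X_j\|_2^2$ to the $j$-th coefficient. Usually the step length is a constant $\nu\in(0,1]$. We allow any sequence $\nu_k\in(0,1]$, possibly depending on the data, and any rule for breaking ties. In all cases,
\begin{equation}\label{energy}
\|\bs R^{[k]}\|_2^2-\|\bs R^{[k+1]}\|_2^2=\nu_k(2-\nu_k)\lambda_k^2 .
\end{equation}

\subsection{Restricted nullspace and restricted isometry properties}

For an index set $\mathcal T$ and $L>0$, put $\mathbb C(\mathcal T,L)=\{\bs b:\|\bs b_{\mathcal T^c}\|_1\le L\|\bs b_{\mathcal T}\|_1\}$. We use the terminology of \cite{Vogt}.

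\begin{definition}
A matrix $\bs X$ has the property $\mathrm{RN}(\mathcal T,L)$ if $\bs X\bs b\ne\bs0$ for every non-zero $\bs b\in\mathbb C(\mathcal T,L)$. It has the property $\mathrm{RN}_{\mathrm{unif}}(t,L)$ if this holds for all $\mathcal T$ with $|\mathcal T|\le t$.
\end{definition}

\begin{definition}
The restricted isometry constant $\delta_t$ of a matrix $\bs Z$ is the maximum of $\big|\|\bs Z\bs b\|_2^2-1\big|$ over all unit vectors $\bs b$ with at most $t$ non-zero entries.
\end{definition}

If the entries of $\bs b$ are sorted by magnitude and cut into blocks of length $t$, the $\ell_2$-norms of the blocks sum to at most $\|\bs b\|_{(t)}$. This standard device (see \cite[Chapter 6]{FR}) gives
\begin{equation}\label{bilinear}
|\langle\bs Z\bs a,\bs Z\bs b\rangle-\langle\bs a,\bs b\rangle|\le\delta_{2t}\|\bs a\|_{(t)}\|\bs b\|_{(t)}\qquad\text{for all }\bs a,\bs b\in\reals^p.
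\end{equation}

\subsection{Gaussian matrices}

We rely on three known results. In the first two, $\bs Z\in\reals^{n\times p}$ has independent $N(0,1/n)$ entries.
\begin{enumerate}[label=(G\arabic*),leftmargin=1.2cm]
\item For $\kappa,\eta\in(0,1)$, we have $\delta_t\le\kappa$ with probability at least $1-\eta$, provided that $n\ge C\kappa^{-2}\{t\log(ep/t)+\log(2/\eta)\}$ \cite[Theorem 9.2]{FR}.
\item Let $p\ge2n$. With probability at least $1-e^{-cn}$, each $\bs r\in\reals^n$ equals $\bs Z\bs b$ for some $\bs b$ with $\|\bs b\|_1\le C\sqrt{n/\log(ep/n)}\,\|\bs r\|_2$. This is the $\ell_1$-quotient property of Gluskin and Wojtaszczyk; see \cite{Woj} and \cite[Theorem 11.19]{FR}.
\item Let $n'\ge n$ and $\eta>0$. The smallest singular value of an $n'\times n$ matrix with independent $N(0,1)$ entries exceeds $\eta(\sqrt{n'}-\sqrt{n-1})$ with probability at least $1-(C\eta)^{n'-n+1}-e^{-cn'}$ \cite[Theorem 1.1]{RV}.
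\end{enumerate}

\section{The main result}

For positive integers $n<p$, write
\[ \varepsilon=1-\frac np\qquad\text{and}\qquad N=\frac{n}{\log(ep/n)\,\log^2(e/\varepsilon)} . \]
If $p\ge2n$, then $\varepsilon\ge1/2$ and $N$ is of order $n/\log(ep/n)$.

\begin{theorem}\label{main}
There are absolute constants $c_0,C_0>0$ such that, whenever $C_0\log p\le n<p$, there is a correlation matrix $\bs\Sigma\in\reals^{p\times p}$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item The smallest eigenvalue of $\bs\Sigma$ is at least $c_0\varepsilon^5$, and all other eigenvalues lie in $[c_0,C_0]$.
\end{enumerate}
Let $\bs X\in\reals^{n\times p}$ have independent $N(\bs0,\bs\Sigma)$ rows, let $\bs\beta=(1,1,0,\ldots,0)^\top$ and let $\bs Y=\bs X\bs\beta$. Then, with probability at least $1-1/p$:
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm,start=2]
\item $\bs\beta$ is the unique sparsest solution of $\bs Y=\bs X\bs b$. For all $t$ and $L$ with $(1+L)^2t\le c_0N$, a range which includes $(t,L)=(2,1)$, the design satisfies $\mathrm{RN}_{\mathrm{unif}}(t,L)$. More strongly,
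\[ n^{-1}\|\bs X\bs b\|_2^2\ge c_0\|\bs b\|_2^2\qquad\text{for all }\bs b\in\mathbb C(\mathcal T,L)\text{ with }|\mathcal T|\le t. \]
\item Simultaneously for all sequences of step lengths, $L_2$Boosting satisfies
\[ \|\bs\beta^{[k]}-\bs\beta\|_1\ge n^{-C_0}\qquad\text{for all }k\ge0. \]
\end{enumerate}
\end{theorem}

We prove the theorem in Section \ref{sec-proof}. The construction uses pairs of nearly opposite columns. Using one column of a pair has almost the same effect on the residual as undoing the other, and a small bias decides which of the two the algorithm prefers. We arrange that it first uses one column and later cancels the effect with the other. This leaves an error in both coefficients which is hardly visible in the residual. When the algorithm eventually removes that error, it creates an error of the same kind on twice as many pairs. After about $\log_2N$ rounds, a further block of columns absorbs most of the residual. What is left of the residual is then too small to move the coefficients back.

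\subsection{Discussion of Theorem \ref{main}}

By (b), basis pursuit returns $\bs\beta$, and the Lasso solutions converge to $\bs\beta$ as the penalty tends to zero. Restricted eigenvalue bounds such as (b) are well known for correlated Gaussian designs \cite{RWY}; the new statement is (c). Given $L$, the choice $p=2n$ with $n$ large yields the theorem of \cite{Vogt}, now with $s=2$ for every $L$. For $p\ge2n$, the whole spectrum of $\bs\Sigma$ lies between absolute constants, and $p$ may be exponentially large in $n$. On such designs, orthogonal matching pursuit also succeeds with $O(\log p)$ observations \cite{Zhang}, so refitting the selected coefficients removes the problem.

The theorem is sharp in the following respects. If $n\ge p$ and $\bs\Sigma$ is invertible, then $\bs X$ is almost surely injective. Since $\lambda_k\to0$ for a constant step length by \eqref{energy}, $L_2$Boosting then recovers every vector. If $s=1$ and no two columns are parallel, the Cauchy--Schwarz inequality shows that only the active column is ever used. Finally, with $s=2$ one cannot take $\bs\Sigma$ arbitrarily close to the identity, because coherence below $1/3$ guarantees recovery \cite{Tropp,GV}.

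For a constant step length we can also describe the limit. It has essentially as many false positives as there are observations.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, the following holds with probability at least $1-1/p$. For every constant step length $\nu\in(0,1]$, the iterates $\bs\beta^{[k]}$ converge to a solution of $\bs Y=\bs X\bs b$ with at least $n-1$ non-zero entries outside $S=\{1,2\}$. Moreover, if $2(1+L)^2\le c_0N$, then $\bs\beta^{[k]}-\bs\beta\notin\mathbb C(S,L)$ for all large $k$.
\end{corollary}

The corollary is proved in Section \ref{sec-cor}. Our matrix $\bs\Sigma$ is built for the purpose and depends on $n$ and $p$, and the constants are not optimized. We make no claim of failure for $\bs\Sigma=\bs I$. Also, our lower bound on the error is polynomially small, whereas in the badly scaled example of \cite{Vogt} no active variable is ever selected.

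\subsection{Proof of Theorem \ref{main}}\label{sec-proof}

Let $\rho$ be a sufficiently small negative power of $2$, and set
\[ \sigma=\rho^3,\qquad\alpha=\sigma/\sqrt\rho,\qquad\theta=\sigma^{20}. \]
The constants $c$, $C$ and those in $O(\cdot)$ never depend on $\rho$, so we may use inequalities such as $C\rho\le\sqrt\rho$ freely. Next let $\zeta_0>0$ be sufficiently small in terms of $\rho$. Put
\[ \zeta=\frac{\zeta_0}{\log^2(e/\varepsilon)},\qquad\omega=\zeta\varepsilon^2,\qquad\delta=\zeta^{1/3}, \]
let $m_*=2^J$ be the power of $2$ in $(\zeta_0N/2,\zeta_0N]$, and let $K=m_*/\sigma^6$. The constants $c_0$ and then $C_0$ are chosen last. We have $N\ge C_0/3$ if $\varepsilon\ge1/2$, and $N\ge p/\{4\log^2(ep)\}$ otherwise. So $N$ exceeds any given constant once $C_0$ is large. We can therefore assume that $c_0N\ge8$ and
\begin{equation}\label{par}
1/\rho\le m_*\le n/5,\qquad\omega\le\theta,\qquad\delta^2\log_2(1/\omega)\le\theta^4 .
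\end{equation}
In particular, $\delta\le\theta^2$.

\medskip\noindent\textbf{The design.}
We divide $\{1,\ldots,p\}$ into \emph{levels} $0,\ldots,J$, a block $W$ of $m_*$ indices, and the remaining \emph{free} indices. Level $\ell$ consists of $2^\ell$ \emph{pairs}, and the two indices of a pair $i$ are called $i+$ and $i-$. Level $0$ is the pair $\{1,2\}$. Fewer than $5m_*$ indices are not free. For $\bs h\in\reals^p$ and a pair $i$, let
\[ x_i=h_{i+}-h_{i-},\qquad y_i=\sigma(h_{i+}+h_{i-}). \]
A bar with subscript $\ell$ denotes the average over the pairs of level $\ell$, with $\bar y_{-1}=0$, and $\bar h$ is the average of $h_j$ over $j\in W$. We define a linear map $\bs z=\bs A\bs h$ on $\reals^p$. For a pair $i$ of level $\ell$, its two entries are
\[ z_{i+}=f_i:=x_i+\rho\bar y_{\ell-1},\qquad z_{i-}=g_i:=y_i-\rho\bar y_{\ell-1}+\alpha\bar h\,1(\ell=J). \]
Further, $z_j=h_j-(1-\omega)\bar h$ for $j\in W$, and $z_j=h_j$ for free $j$. Differentiating $\|\bs A\bs h\|_2^2/2$ gives
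\begin{equation}\label{grad}
(\bs A^\top\bs z)_j=\begin{cases}\pm f_i+\sigma G_i&\text{for }j=i\pm,\\ h_j-(1-\omega^2)\bar h+\alpha\bar g_J&\text{for }j\in W,\\ h_j&\text{for free }j,\end{cases}
\end{equation}
where $G_i=g_i+2\rho(\bar f_{\ell+1}-\bar g_{\ell+1})$ on a level $\ell<J$, and $G_i=g_i$ on level $J$. One reads off from the definition that
\begin{equation}\label{Anorm}
\begin{gathered}
\|\bs A\bs h\|_1\le3\|\bs h\|_1,\qquad\|\bs A\bs h\|_2\le C\|\bs h\|_2,\\
\|\bs A_j\|_2=1+O(\rho),\qquad\|\bs A_{i+}\|_2=\|\bs A_{i-}\|_2 .
\end{gathered}
\end{equation}
Let $\bs D$ be the diagonal matrix with entries $1/\|\bs A_j\|_2$, and let $\bs Z\in\reals^{n\times p}$ have independent $N(0,1/n)$ entries. We take
\[ \bs\Sigma=\bs D\bs A^\top\bs A\bs D,\qquad\bs X=\sqrt n\,\bs Z\bs A\bs D . \]

\medskip\noindent\textbf{Verification of (a).}
Consider the hyperplane $\mathcal H=\{\bs h:\bar h=0\}$. On $\mathcal H$ we have $\|\bs g-\bs y\|_2=\|\bs f-\bs x\|_2\le\sqrt2\rho\|\bs y\|_2$, and hence
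\begin{equation}\label{hyper}
\|\bs y\|_2\le2\|\bs z\|_2,\qquad\|\bs h\|_2\le C\|\bs z\|_2/\sigma\qquad(\bs h\in\mathcal H).
\end{equation}
Thus $\bs A$ maps $\mathcal H$ bijectively onto itself. Let $\bs v$ have entries $1$ on $W$, $-\alpha/(2\sigma)$ on level $J$, and $0$ elsewhere. Then $\|\bs v\|_2^2\le m_*/\rho$, and $\bs A\bs v$ equals $\omega$ on $W$ and $0$ elsewhere. Any $\bs h$ can be written as $\bs h=\bs w+\bar h\bs v$ with $\bs w\in\mathcal H$. Since $\bs A\bs w\perp\bs A\bs v$, we obtain
\begin{equation}\label{split}
\|\bs w\|_2\le C\|\bs z\|_2/\sigma,\qquad\omega|\bar h|\sqrt{m_*}\le\|\bs z\|_2,\qquad\sum_{i\text{ in levels}<J}y_i^2\le4\|\bs z\|_2^2 .
\end{equation}
In particular, $\|\bs A\bs h\|_2\ge c\sigma\omega\|\bs h\|_2$ for all $\bs h$, and $\omega^2\ge c\zeta_0^2\varepsilon^5$. Together with \eqref{Anorm}, \eqref{hyper} and the min-max principle, this proves (a).

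\medskip\noindent\textbf{The good event.}
Let $\mu=c\sigma\varepsilon^2\sqrt{\log(ep/n)/n}$ with a small absolute $c$. For small $\zeta_0$,
\begin{equation}\label{omega}
\omega\le\sigma^4\mu\sqrt{m_*}.
\end{equation}
We claim that, with probability at least $1-1/p$, the matrix $\bs Z$ satisfies
\begin{align}
\delta_{2t}&\le\delta\,(t/K)^{1/4}&&\text{for }1\le t\le K,\label{Z1}\\
\|\bs A^\top\bs Z^\top\bs r\|_\infty&\ge\mu\|\bs r\|_2&&\text{for all }\bs r\in\reals^n.\label{Z2}
\end{align}
For $t\le K$ and $\zeta'=\zeta/\sigma^6$,
\[ \frac{t\log(ep/t)}n\le2\sqrt{\frac tK}\,\frac{K\log(ep/K)}n\le2\sqrt{\frac tK}\,\zeta'\Big(2+\log\frac1{\zeta'}\Big). \]
The ratio of $\zeta'(2+\log(1/\zeta'))$ to $\delta^2$ tends to zero with $\zeta_0$. As $\log p\le t\log(ep/t)$, (G1) with $\eta=p^{-3}$ shows that \eqref{Z1} fails with probability at most $p^{-2}$.

If $p\ge4n$, we apply (G2) to the free columns of $\bs Z$. There are at least $3p/4$ of them, and they are also columns of $\bs Z\bs A$. Writing $\|\bs r\|_2^2=\langle\bs b,\bs Z^\top\bs r\rangle$ gives \eqref{Z2} outside an event of probability $e^{-cn}$. If $p<4n$, let $\bs\Pi$ be the orthogonal projection onto $\mathcal H$. For $\bs a\in\reals^p$, write $\bs\Pi\bs a=\bs A\bs w$ with $\bs w\in\mathcal H$. Then $\|\bs\Pi\bs a\|_2^2=\langle\bs w,\bs A^\top\bs a\rangle$, so $\|\bs A^\top\bs a\|_2\ge c\sigma\|\bs\Pi\bs a\|_2$ by \eqref{hyper}. Now apply (G3) with $n'=p-1$ and $C\eta=\varepsilon/4$. Outside an event of probability $(\varepsilon/4)^{p-n}+e^{-cn}\le1/(4p)+e^{-cn}$, we get $\|\bs\Pi\bs Z^\top\bs r\|_2\ge c\varepsilon^2\sqrt{p/n}\,\|\bs r\|_2$ for all $\bs r$. This again gives \eqref{Z2}, and the claim follows.

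Almost surely, any $n$ columns of $\bs X$ are linearly independent. From now on we fix a matrix $\bs Z$ for which this, \eqref{Z1} and \eqref{Z2} hold. The rest of the proof is deterministic.

\medskip\noindent\textbf{Verification of (b).}
Since any four columns are independent, $\bs\beta$ is the unique sparsest solution. Next we note the implication
\begin{equation}\label{compress}
\left.\begin{aligned}\|\bs h_W\|_1&\le\sqrt{2\theta m_*}\,\|\bs h\|_2\\ \|\bs h\|_1&\le\sqrt{10m_*}\,\|\bs h\|_2\end{aligned}\right\}\quad\Longrightarrow\quad\|\bs h\|_2\le\frac C\sigma\|\bs z\|_2,\quad\|\bs z\|_2\le2\|\bs Z\bs z\|_2 .
\end{equation}
Indeed, the first assumption gives $\|\bar h\bs v\|_2\le\|\bs h\|_2/2$, so the first conclusion follows from \eqref{split}. The second assumption then gives $\|\bs z\|_1\le\sqrt K\|\bs z\|_2$, and we apply \eqref{bilinear} with $t=K$. If $\bs b$ is as in (b), then $\bs h=\bs D\bs b$ satisfies $\|\bs h\|_1\le4\sqrt{c_0N}\|\bs h\|_2$. For $c_0\le\theta\zeta_0/16$, \eqref{compress} applies and yields $\|\bs X\bs b\|_2\ge c\sigma\sqrt n\|\bs b\|_2$. This proves (b).

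\medskip\noindent\textbf{Verification of (c).}
Rescaling the columns or the response only rescales the iterates. As $D_{11}=D_{22}$, we may run the algorithm with the design $\bs Z\bs A$ and the response $\bs Z\bs A\bs\beta$; this changes the $\ell_1$-error by a factor of at most $4$. Let $\bs h^{[k]}=\bs\beta-\bs\beta^{[k]}$ be the error of this run. We drop the time index when it is clear. With $\bs z=\bs A\bs h$ we have $\bs R=\bs Z\bs z$, and the inner products of the columns with the residual are
\[ \bs\gamma=\bs A^\top\bs Z^\top\bs R=\bs A^\top\bs z+\bs\xi,\qquad\text{where }\bs\xi=\bs E\bs z,\quad\bs E=\bs A^\top(\bs Z^\top\bs Z-\bs I). \]
Thus $\bs\xi$ is the sampling error. By \eqref{bilinear} and \eqref{Anorm},
\begin{equation}\label{Ebound}
\|(\bs E\bs b)_{\mathcal T}\|_2\le C\delta_{2t}\|\bs b\|_{(t)}\qquad\text{whenever }|\mathcal T|\le t\le K,
\end{equation}
and the column norms $d_j=\|\bs Z\bs A_j\|_2$ satisfy
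\begin{equation}\label{dj}
d_j=1+O(\rho),\qquad|d_{i+}-d_{i-}|\le C\delta\le\theta .
\end{equation}
Step $k$ selects an index $j$ with $|\gamma_j|/d_j=\lambda_k$ and adds $-\sign(\gamma_j)a_k$ to $h_j$. We call $a_k=\nu_k\lambda_k/d_j$ the \emph{increment}. A statement about time $k$ involves only the earlier steps, so we may assume that $\nu_k=1$ eventually. Then $\lambda_k\to0$ by \eqref{energy}, and
\[ T(\Lambda)=\min\{k\ge0:\lambda_k\le\Lambda\} \]
is finite for each $\Lambda>0$. We call an index set \emph{closed} if it contains both or neither of the indices of each pair. For $0\le\ell\le J$, consider the following statement.
\begin{itemize}[leftmargin=1.2cm]
\item[$(\mathrm H_\ell)$] There are a number $q\ge\sigma^{2\ell+1}$ and a closed set $B$ with $|B|\le\theta2^\ell$ such that, at time $T(q)$, the vector $\bs h$ vanishes outside $B$ and the levels $0,\ldots,\ell$, and $|y_i-q|\le\sqrt\rho\,q$ for all pairs $i$ of level $\ell$ outside $B$.
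\end{itemize}

\begin{lemma}\label{spread}
If $\ell<J$, then $(\mathrm H_\ell)$ implies $(\mathrm H_{\ell+1})$.
\end{lemma}

\begin{lemma}\label{trap}
If $(\mathrm H_J)$ holds, then $\|\bs h^{[k]}\|_1\ge\sigma^{2J+3}$ for all $k\ge0$.
\end{lemma}

At time $0$, the pair of level $0$ has $x_i=0$ and $y_i=2\sigma$, and all other entries of $\bs h$ vanish. By \eqref{grad} and \eqref{Ebound}, $\lambda_0=O(\rho\sigma)$. Hence $T(2\sigma)=0$, and $(\mathrm H_0)$ holds with $q=2\sigma$ and $B=\emptyset$. Since $2^J\le n$, the two lemmas give (c). It remains to prove them.

\medskip\noindent\textbf{Auxiliary estimates.}
By \eqref{energy}, $\nu_k\lambda_k^2$ is at most $\|\bs R^{[k]}\|_2^2-\|\bs R^{[k+1]}\|_2^2$, and therefore at most $2\|\bs R^{[k]}\|_2(\|\bs R^{[k]}\|_2-\|\bs R^{[k+1]}\|_2)$. As $a_k\le2\nu_k\lambda_k$, this yields
\begin{equation}\label{length}
\sum_{k_0\le k<k_1}a_k\le\begin{cases}2\|\bs R^{[k_0]}\|_2^2/\Lambda&\text{if }\lambda_k\ge\Lambda\text{ for }k_0\le k<k_1,\\[2pt]4\Gamma\|\bs R^{[k_0]}\|_2&\text{if }\|\bs R^{[k]}\|_2\le\Gamma\lambda_k\text{ for }k_0\le k<k_1.\end{cases}
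\end{equation}

\begin{lemma}\label{static}
Let $m\le m_*$, and suppose that $\bs h$ has at most $10m$ non-zero entries at time $k$.
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item If at most $2\theta m$ of them lie in $W$, then $\|\bs h\|_2\le C\|\bs z\|_2/\sigma$ and $\|\bs z\|_2\le2\|\bs R\|_2\le C\sqrt m\,\lambda_k/\sigma$.
\item If $m=m_*$, then $\|\bs z\|_2\le2\|\bs R\|_2\le C\sqrt m\,(\lambda_k/\sigma+\omega|\bar h|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), combine \eqref{compress} with $\|\bs R\|_2^2=\langle\bs h,\bs\gamma\rangle\le2\lambda_k\sqrt{10m}\,\|\bs h\|_2$. In (ii), the vectors $\bs z$, $\bs w$ and $\bs A\bs v$ have at most $15m$ non-zero entries. So \eqref{Z1} gives $\|\bs z\|_2\le2\|\bs R\|_2$ and
\[ \|\bs R\|_2^2=\langle\bs w,\bs\gamma\rangle+\bar h\langle\bs Z\bs A\bs v,\bs R\rangle\le2\lambda_k\sqrt{15m}\,\|\bs w\|_2+2\omega|\bar h|\sqrt m\,\|\bs R\|_2 . \]
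Now use \eqref{split}.
\end{proof}

The path of the algorithm depends on $\bs Z$, and the number of steps may be arbitrarily large. The next lemma shows that nevertheless only few coordinates ever have a large sampling error. Its proof combines an idea from the convergence proof of Jones \cite{Jones} with dyadic chaining of Rademacher--Menshov type.

\begin{lemma}\label{noise}
Let $M\le K$ be a power of $2$ with $M\ge1$, and let $\Lambda>0$. Suppose that $\lambda_k\ge\Lambda$ for $k_0\le k<k_1$, that $\|\bs R^{[k_0]}\|_2^2\le M\Lambda^2$ and that $\|\bs z^{[k_0]}\|_1\le M\Lambda$. Then at most $C\delta^2\theta^{-2}M$ indices $j$ satisfy $\max_{k_0\le k\le k_1}|\xi_j^{[k]}|>\theta\Lambda$.
\end{lemma}

\begin{proof}
We first show that, for all $k'\le k''$,
\begin{equation}\label{jones}
\|\bs R^{[k']}-\bs R^{[k'']}\|_2^2\le4\big(\|\bs R^{[k']}\|_2^2-\|\bs R^{[k'']}\|_2^2\big).
\end{equation}
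Let $k$ minimize $\lambda_k$ on $[k',k'']$, and let $\Delta'$ and $\Delta''$ be the decreases of $\|\bs R\|_2^2$ on $[k',k]$ and $[k,k'']$. Step $l$ changes $\bs R$ by $\pm\nu_l\lambda_l$ times a normalized column. Hence
\[ |\langle\bs R^{[k']}-\bs R^{[k]},\bs R^{[k]}\rangle|\le\lambda_k\sum_{k'\le l<k}\nu_l\lambda_l\le\Delta', \]
and likewise $|\langle\bs R^{[k]}-\bs R^{[k'']},\bs R^{[k]}\rangle|\le\Delta''$. Expanding squares gives $\|\bs R^{[k']}-\bs R^{[k]}\|_2^2\le3\Delta'$ and $\|\bs R^{[k]}-\bs R^{[k'']}\|_2^2\le\Delta''$. This implies \eqref{jones}.

By scaling, assume $\Lambda=1$. Give step $k$ the duration $\nu_k\lambda_k^2$ and interpolate $\bs z^{[k_0]},\ldots,\bs z^{[k_1]}$ linearly. The total duration is at most $M$, and we extend the path to $[0,M]$ by a constant. Let $t\in\{1,\ldots,M\}$, and let $\bs b$ be the change of the path over an interval of length at most $t$. Since $a_k\le2\nu_k\lambda_k^2$, we have $\|\bs b\|_1\le6t$. The interval consists of a run of complete steps and at most two partial steps. By \eqref{energy} and \eqref{jones}, $\|\bs Z\bs b\|_2\le\sqrt{8t}+2\sqrt t$. Then \eqref{bilinear} gives $\|\bs b\|_2^2\le25t+\delta(\|\bs b\|_2+6\sqrt t)^2$, so $\|\bs b\|_{(t)}\le C\sqrt t$. By \eqref{Z1} and \eqref{Ebound},
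\begin{equation}\label{chain}
\|(\bs E\bs b)_{\mathcal T}\|_2^2\le C\delta^2(t/M)^{1/2}\,t\qquad\text{whenever }|\mathcal T|\le t.
\end{equation}
The same bound holds for $\bs b=\bs z^{[k_0]}$ with $t=M$.

For $0\le r\le\log_2M$, put $t=2^{-r}M$ and $\theta_r=2^{-r/8}\theta/20$. Let $\bs b$ be the change over one of the $2^r$ dyadic intervals of length $t$, and suppose that $t'$ entries of $\bs E\bs b$ exceed $\theta_r$ in absolute value. By \eqref{chain}, $\min(t,t')\le C\delta^2\theta^{-2}2^{-r/4}t$. This bound is smaller than $t$, so it holds for $t'$ itself. Discard these $t'$ indices for every $r$ and every dyadic interval. Do the same for $\bs z^{[k_0]}$ with the threshold $\theta_0$. In total, at most $C\delta^2\theta^{-2}M$ indices are discarded.

Each point of the path is the sum of $\bs z^{[k_0]}$, at most one dyadic change for each $r$, and a change over an interval of length less than $1$. For an index $j$ which was not discarded, we get $|\xi_j^{[k]}|\le\theta_0+\sum_r\theta_r+C\delta\le\theta$.
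\end{proof}

\medskip\noindent\textbf{Common part of the proofs of Lemmas \ref{spread} and \ref{trap}.}
Assume $(\mathrm H_\ell)$ for some $\ell\le J$, and write $m=2^\ell$ and $T=T(q)$. By Lemma \ref{static}(i),
\begin{equation}\label{start}
\|\bs R^{[T]}\|_2\le Cq\sqrt m/\sigma,\qquad\|\bs z^{[T]}\|_1\le3\|\bs h^{[T]}\|_1\le Cqm/\sigma^2 .
\end{equation}
So Lemma \ref{noise} applies with $\Lambda=\rho\sigma q$ and $M=m/\sigma^6$. It provides a closed set $B'\supseteq B$ with $|B'|\le2\theta m$ such that
\begin{equation}\label{xi}
|\xi_j^{[k]}|\le\theta q\qquad\text{for }j\notin B'\text{ and }T\le k\le T(\rho\sigma q).
\end{equation}
We call the pairs outside $B'$ \emph{regular}, and define
\[ u=\frac1m\sum_{i\text{ regular in level }\ell}y_i,\qquad q'=\begin{cases}2\rho\sigma u^{[T]}&\text{if }\ell<J,\\\rho^{1/4}\sigma q&\text{if }\ell=J.\end{cases} \]
Since $u^{[T]}=q(1+O(\sqrt\rho))$, we have $\rho\sigma q\le q'\le q$, and in particular $\theta q\le\sigma^{18}q'$. Put $T'=T(q')$ and $\hat\lambda_k=\max(\lambda_k,q')$. Then \eqref{xi} holds on $[T,T']$. Moreover, $\hat\lambda_T\le q$, $\hat\lambda_{T'}=q'$, and $\hat\lambda_k=\lambda_k$ for $k<T'$.

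Let $V$ be the union of $B'$ and the levels $0,\ldots,\ell+1$, where $W$ plays the role of level $J+1$. Then $|V|\le10m$. Let $\tau$ be the largest time in $[T,T']$ such that $\bs h$ is supported in $V$ throughout $[T,\tau]$. We will see that $\tau=T'$. We first claim that
\begin{equation}\label{size}
\|\bs z^{[k]}\|_2\le2\|\bs R^{[k]}\|_2\le2\|\bs R^{[k_0]}\|_2\le C\sqrt m\,\hat\lambda_{k_0}/\sigma\qquad(T\le k_0\le k\le\tau).
\end{equation}
For $\ell<J$, this is Lemma \ref{static}(i). For $\ell=J$, \eqref{length} and \eqref{start} give
\begin{equation}\label{crude}
\|\bs h^{[k]}\|_1\le qm/\sigma^4\qquad(T\le k\le T').
\end{equation}
Hence $\omega|\bar h|\le q'/\sigma$, and \eqref{size} follows from Lemma \ref{static}(ii).

Step $k$ changes $\bar y_{\ell-1}$ by at most $2\sigma a_k/m$. So \eqref{size} and the second case of \eqref{length} yield
\begin{equation}\label{parent}
\TV_{[k_0,\tau]}\bar y_{\ell-1}\le C\hat\lambda_{k_0}/\sigma\qquad(T\le k_0\le\tau).
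\end{equation}
For a regular pair $i$ and $T\le k\le T'$, \eqref{grad} and \eqref{xi} show that
\begin{equation}\label{pair}
|\gamma_{i\pm}-(\pm f_i+\sigma G_i)|\le\theta q,\qquad\text{and hence}\qquad|f_i|\le2\hat\lambda_k .
\end{equation}
Suppose that a step $k\in[T,T')$ selects an index $j$ of a regular pair $i$. It changes $x_i$ by $\pm a_k$ and $y_i$ by $\pm\sigma a_k$. Two rules determine the signs.
\begin{enumerate}[label=(\Roman*),leftmargin=1cm]
\item \emph{If $\sigma|G_i|>\theta(q+\lambda_k)$, then $y_i$ moves in the direction of $-G_i$.}

Let $j'$ be the other index of the pair. By the selection rule and \eqref{dj}, $\sign(\gamma_j)(\gamma_j+\gamma_{j'})\ge\lambda_k(d_j-d_{j'})\ge-\theta\lambda_k$. As $|\gamma_j+\gamma_{j'}-2\sigma G_i|\le2\theta q$, the numbers $\gamma_j$ and $G_i$ have the same sign.

\item \emph{Let $\phi\in\reals$ and $0\le\eta\le1/8$ satisfy $|\gamma_{i\pm}\mp\phi|\le\eta\lambda_k$ for both signs. Then $\lambda_k\le2|\phi|$, and}
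\[ |\phi+x_i^{[k+1]}-x_i^{[k]}|\le|\phi|-(1-2\eta-C\rho)a_k . \]
Indeed, $|\phi|\ge(1-\eta-C\rho)\lambda_k$, and $x_i$ changes by $-\sign(\phi)a_k$ whichever index is selected. The absolute value therefore drops by $\min(a_k,2|\phi|-a_k)$, and $a_k\le(1+C\rho)\lambda_k$.
\end{enumerate}

A step $k$ which selects a regular pair $i$ of level $\ell$ is called \emph{soft} if $\sigma|G_i|\le\lambda_k/10$, and \emph{hard} otherwise. By (II) with $\phi=f_i$ and $\eta=1/8$, a soft step has $\lambda_k\le2|f_i|$ and reduces $|f_i|$ by at least $a_k/2$. Steps which do not select $i$ affect $f_i$ only through $\rho\bar y_{\ell-1}$.

Let $T\le k_0\le k_1\le\tau$, and suppose that all steps $k$ with $k_0<k<k_1$ which select $i$ are soft. At any time in $[k_0,k_1]$, the sum of $|f_i|$ and half the increments of these steps so far is at most $2\hat\lambda_{k_0}+a_{k_0}+\rho\TV_{[k_0,\tau]}\bar y_{\ell-1}$. By \eqref{parent}, it follows that
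\begin{equation}\label{soft}
\max_{k_0\le k\le k_1}|f_i^{[k]}|\le C\rho\hat\lambda_{k_0}/\sigma,\qquad\TV_{[k_0,k_1]}y_i\le C\rho\hat\lambda_{k_0}.
\end{equation}

\medskip\noindent\textbf{Proof of Lemma \ref{spread}.}
Let $\ell<J$. Put $T''=T(\rho^2q)$, which lies in $[T,T']$.

\smallskip\noindent\emph{Part 1: level $\ell$.}
Fix a regular pair $i$ of level $\ell$. By \eqref{split} and \eqref{size}, for $T\le k_0\le k\le\tau$,
\begin{equation}\label{field}
|G_i^{[k]}-y_i^{[k]}|\le C\rho\|\bs z^{[k]}\|_2/\sqrt m\le C\rho\hat\lambda_{k_0}/\sigma .
\end{equation}
Up to the first hard step of $i$, or up to $\tau$ if there is none, $y_i$ has variation at most $C\rho q$ by \eqref{soft}. So it stays in $[q/2,2q]$.

Now let $k_0\in[T,\tau)$ be a hard step of $i$ with $y_i^{[k_0]}>0$. Let $k_1$ be its next hard step before $\tau$, or $k_1=\tau$ if there is none. By \eqref{field}, $\sigma y_i^{[k_0]}\ge\lambda_{k_0}/11$. By \eqref{soft} and \eqref{field},
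\[ \sigma y_i\ge\lambda_{k_0}/12\quad\text{and}\quad\sigma G_i\ge\lambda_{k_0}/13\qquad\text{throughout }[k_0,k_1]. \]
The soft steps $k$ of $i$ in this interval have $\lambda_k\le2|f_i|\le\lambda_{k_0}/\sigma$. Hence (I) applies to them and to step $k_0$, and all these steps decrease $y_i$. By induction over the hard steps, $y_i$ is non-increasing from the first hard step on and stays above $q'/(12\sigma)\ge\rho q/12$. At the first hard step, $\lambda_{k_0}\le22\sigma q\le\rho^2q$, so this step does not occur before $T''$.

We average over the regular pairs, and use \eqref{split} and \eqref{size} for the upper bound on $u$. This gives
\begin{equation}\label{u}
\begin{gathered}
\rho q/13\le u^{[k]}\le C\hat\lambda_k/\sigma\quad(T\le k\le\tau),\qquad\TV_{[T,\tau]}u\le u^{[T]}+C\rho q,\\
u^{[k]}=u^{[T]}+O(\rho q)\quad(T\le k\le\min(\tau,T'')).
\end{gathered}
\end{equation}

\smallskip\noindent\emph{Part 2: level $\ell+1$.}
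On $[T,\tau]$, Lemma \ref{static}(i) and \eqref{size} give
\[ \|\bs h_{B'}\|_1\le\sqrt{2\theta m}\,\|\bs h\|_2\le C\sigma^8qm. \]
Therefore $\bar y_\ell=u+O(\sigma^8q)$. Also $\bar h$ and the averages of $x_i$ and $y_i$ over any level beyond $\ell+1$ are $O(\sigma^8q)$. We show by induction over the times in $[T,\tau]$ that
\begin{equation}\label{boot}
0\le y_i\le3\rho\sigma q\qquad\text{for all regular pairs $i$ of level }\ell+1 .
\end{equation}
At time $T$ these pairs have $x_i=y_i=0$. At any time $k<\tau$ at which \eqref{boot} holds, we have $\bar y_{\ell+1}=O(\rho\sigma q)$, and so $G_i=-\rho u+O(\rho\sigma q)$ for each of them. By \eqref{u},
\begin{equation}\label{bias}
G_i\le-\rho^2q/26,\qquad\sigma|G_i|\le C\rho\lambda_k .
\end{equation}
Put $\phi_i=x_i+\rho u=f_i+O(\sigma^8q)$. If step $k$ selects $i$, then (II) applies with $\phi=\phi_i$ and $\eta=C\rho$.

Let $Q_i^{[k]}=\TV_{[T,k]}x_i$ be the sum of the increments spent on $i$ between the times $T$ and $k$. If \eqref{boot} holds on $[T,k]$ with $k<\tau$, it follows that on $[T,k+1]$,
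\begin{equation}\label{upper}
|\phi_i|+(1-C\rho)Q_i\le\rho u^{[T]}+\rho\TV_{[T,\tau]}u\le2\rho u^{[T]}+C\rho^2q .
\end{equation}
In particular, each step $l\in[T,k]$ which selects $i$ has $\lambda_l\le2|\phi_i^{[l]}|\le q$. By \eqref{bias} and (I), each of these steps increases $y_i$. So $y_i=\sigma Q_i$ at time $k+1$, and \eqref{upper} gives \eqref{boot} at that time. Thus \eqref{boot}, \eqref{upper} and $y_i=\sigma Q_i$ hold throughout $[T,\tau]$.

\smallskip\noindent\emph{Part 3: the remaining indices.}
Suppose that $\tau<T'$, so that $\lambda_\tau>q'\ge\rho\sigma q$. Let $j\notin V$. We evaluate \eqref{grad} at time $\tau$, using \eqref{xi} and the bounds of Part 2. If $j$ is free, then $|\gamma_j|\le\theta q$. If $j$ lies in a level beyond $\ell+1$, then $|\gamma_j|\le C\rho^2\sigma q\le C\rho\lambda_\tau$. If $j\in W$, then $|\bar g_J|\le\rho u+C\rho\sigma q\le C\rho\lambda_\tau/\sigma$, and so $|\gamma_j|\le C\sqrt\rho\,\lambda_\tau$. In no case can $j$ be selected. This contradicts the maximality of $\tau$. Hence $\tau=T'$.

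\smallskip\noindent\emph{Part 4: the error left on level $\ell+1$.}
Let $i$ be a regular pair of level $\ell+1$. By \eqref{pair}, $|x_i+\rho u|\le2\hat\lambda_k+C\sigma^8q$ on $[T,T']$. With \eqref{u} and $q'\le3\rho\sigma q$, this shows that
\[ x_i^{[T]}=0,\qquad x_i^{[T'']}=-\rho u^{[T]}+O(\rho^2q),\qquad x_i^{[T']}=O(\rho^2q). \]
Therefore $Q_i^{[T']}\ge2\rho u^{[T]}-C\rho^2q$. Together with \eqref{upper},
\[ y_i^{[T']}=\sigma Q_i^{[T']}=q'+O(\rho^2\sigma q)=q'(1+O(\rho)). \]
Since $q'\ge\sigma^2q$ and $|B'|\le\theta2^{\ell+1}$, the statement $(\mathrm H_{\ell+1})$ holds with $q'$ and $B'$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{trap}.}
Now $\ell=J$, $m=m_*$ and $q'=\rho^{1/4}\sigma q$. All indices $j\notin V$ are free, and they satisfy $\gamma_j=\xi_j$ as long as $h_j=0$. By \eqref{xi}, none of them is selected in $[T,T')$. So $\tau=T'$.

\smallskip\noindent\emph{Part 1: the error on level $J$ survives until $T'$.}
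Let $T\le k<T'$. By \eqref{grad}, the average of $\gamma_j-\xi_j$ over $W$ equals $\omega^2\bar h+\alpha\bar g_J$. The vector $\bs z$ is supported in $V$, so \eqref{Ebound} gives $\|\bs\xi_W\|_2\le C\delta\|\bs z\|_2$. With \eqref{split} and \eqref{size},
\[ \alpha|\bar g_J|\le2\lambda_k+C(\delta+\omega)\|\bs z\|_2/\sqrt m\le3\lambda_k,\qquad\text{that is,}\qquad\sigma|\bar g_J|\le3\sqrt\rho\,\lambda_k . \]
The average of $g_i$ over the regular pairs of level $J$ differs from $\bar g_J$ by at most $C\sqrt{\theta/m}\,\|\bs z\|_2\le C\sigma^9\lambda_k$. On level $J$ we also have $G_i=g_i$ and $g_i-g_{i'}=y_i-y_{i'}$. So, as long as all regular pairs of this level satisfy $|y_i-q|\le2\sqrt\rho\,q$, they satisfy
\[ \sigma|G_i|\le4\sqrt\rho\,\lambda_k+4\sqrt\rho\,\sigma q\le8\rho^{1/4}\lambda_k , \]
and their steps are soft. By \eqref{soft}, each $y_i$ then stays within $C\rho q$ of $y_i^{[T]}$ for one more step. By induction, $|y_i-q|\le2\sqrt\rho\,q$ holds up to time $T'$. Hence
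\begin{equation}\label{mass}
\|\bs h^{[T']}\|_1\ge mq/(2\sigma).
\end{equation}

\smallskip\noindent\emph{Part 2: the later increments are too small to remove it.}
Let $\Lambda_r=2^{-r}q'$ and $T_r=T(\Lambda_r)$. Let $r_*$ be the largest integer with $\Lambda_{r_*}\ge\omega q/\sigma^3$. By \eqref{par}, $0\le r_*\le\log_2(1/\omega)$. We show by induction that, for $0\le r\le r_*$, the vector $\bs h^{[T_r]}$ has $\ell_1$-norm at most $2qm/\sigma^4$ and has at most $m+rm/\log_2(1/\omega)$ non-zero free entries. For $r=0$, this follows from \eqref{crude} and $\tau=T'$.

Suppose the claim holds for $0,\ldots,r$. At time $T_r$, the vectors $\bs h$ and $\bs z$ have at most $7m$ non-zero entries, and $\omega|\bar h|\le2\Lambda_r/\sigma$. Lemma \ref{static}(ii) gives
\begin{equation}\label{tail}
\|\bs R^{[T_r]}\|_2\le C\sqrt m\,\Lambda_r/\sigma,\qquad\|\bs z^{[T_r]}\|_1\le Cm\Lambda_r/\sigma,
\end{equation}
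with $C$ independent of $r$. By \eqref{length}, the increments between $T_r$ and $T_{r+1}$ sum to at most $Cm\Lambda_r/\sigma^2$. Adding the corresponding bounds for $0,\ldots,r$, we get
\begin{equation}\label{tailsum}
\sum_{T'\le k<T_{r+1}}a_k\le Cmq'/\sigma^2=C\rho^{1/4}mq/\sigma .
\end{equation}
With \eqref{crude}, this proves the bound on the $\ell_1$-norm at $T_{r+1}$. A free index with $h_j=0$ can be selected in $[T_r,T_{r+1})$ only if $|\xi_j|\ge\Lambda_{r+1}/2$. By \eqref{tail}, Lemma \ref{noise} applies with $M=K$ and $\Lambda=\Lambda_{r+1}$. By \eqref{par}, the number of such indices is at most $C\delta^2\theta^{-2}K\le m/\log_2(1/\omega)$. This completes the induction.

For $r=r_*$, \eqref{tail} and \eqref{omega} give $\|\bs R^{[T_{r_*}]}\|_2\le C\sqrt m\,\omega q/\sigma^4\le C\mu mq$. By \eqref{Z2}, $\|\bs R^{[k]}\|_2\le2\lambda_k/\mu$ at all times. So, by \eqref{length}, the increments from $T_{r_*}$ on sum to at most $Cmq$. Together with \eqref{tailsum},
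\[ \sum_{k\ge T'}a_k\le C(\rho^{1/4}+\sigma)\,mq/\sigma\le mq/(4\sigma). \]
In view of \eqref{mass}, $\|\bs h^{[k]}\|_1\ge mq/(4\sigma)$ for all $k\ge T'$. For $0\le k<T'$, we have $2\|\bs h^{[k]}\|_1\ge\|\bs R^{[k]}\|_2\ge\lambda_k>q'$. In both cases, $\|\bs h^{[k]}\|_1\ge\sigma^2q\ge\sigma^{2J+3}$. This proves Lemma \ref{trap}, and with it Theorem \ref{main}. \qed

\subsection{Proof of Corollary \ref{cor}}\label{sec-cor}

We work on the event fixed in the proof of Theorem \ref{main}. By \eqref{Z2} and \eqref{length}, the increments are summable. So $\bs\beta^{[k]}-\bs\beta$ converges to some vector $\bs\Delta$. For a constant step length, \eqref{energy} gives $\lambda_k\to0$, and then \eqref{Z2} gives $\bs R^{[k]}\to\bs0$. Thus $\bs X\bs\Delta=\bs0$, while $\bs\Delta\ne\bs0$ by Theorem \ref{main}(c).

Any $n$ columns of $\bs X$ are linearly independent. Hence $\bs\Delta$ has at least $n+1$ non-zero entries, and at least $n-1$ of them lie outside $S$. If $2(1+L)^2\le c_0N$, then $\bs\Delta\notin\mathbb C(S,L)$ by Theorem \ref{main}(b). The complement of this cone is open, so it contains $\bs\beta^{[k]}-\bs\beta$ for all large $k$. \qed

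{\small
\begin{thebibliography}{99}

\bibitem{Buhl} \textsc{B\"uhlmann, P.} (2006). Boosting for high-dimensional linear models. \textit{Ann. Statist.}, \textbf{34} 559--583.

\bibitem{CDS} \textsc{Chen, S.}, \textsc{Donoho, D.} and \textsc{Saunders, M.} (1998). Atomic decomposition by basis pursuit. \textit{SIAM J. Sci. Comput.}, \textbf{20} 33--61.

\bibitem{DT} \textsc{DeVore, R.} and \textsc{Temlyakov, V.} (1996). Some remarks on greedy algorithms. \textit{Adv. Comput. Math.}, \textbf{5} 173--187.

\bibitem{Efron} \textsc{Efron, B.}, \textsc{Hastie, T.}, \textsc{Johnstone, I.} and \textsc{Tibshirani, R.} (2004). Least angle regression. \textit{Ann. Statist.}, \textbf{32} 407--499.

\bibitem{FR} \textsc{Foucart, S.} and \textsc{Rauhut, H.} (2013). \textit{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.

\bibitem{Fri} \textsc{Friedman, J.} (2001). Greedy function approximation: a gradient boosting machine. \textit{Ann. Statist.}, \textbf{29} 1189--1232.

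\bibitem{GV} \textsc{Gribonval, R.} and \textsc{Vandergheynst, P.} (2006). On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. \textit{IEEE Trans. Inform. Theory}, \textbf{52} 255--261.

\bibitem{Jones} \textsc{Jones, L.} (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. \textit{Ann. Statist.}, \textbf{15} 880--882.

\bibitem{KS} \textsc{Klusowski, J.} and \textsc{Siegel, J.} (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

\bibitem{Liv} \textsc{Livshitz, E.} (2009). On greedy algorithms with bounded cumulative coherence. arXiv:0911.1500.

\bibitem{LSK} \textsc{Luo, Y.}, \textsc{Spindler, M.} and \textsc{Kueck, J.} (2025). High-dimensional $L_2$-Boosting: rate of convergence. \textit{J. Mach. Learn. Res.}, \textbf{26} 1--54.

\bibitem{MZ} \textsc{Mallat, S.} and \textsc{Zhang, Z.} (1993). Matching pursuits with time-frequency dictionaries. \textit{IEEE Trans. Signal Process.}, \textbf{41} 3397--3415.

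\bibitem{RWY} \textsc{Raskutti, G.}, \textsc{Wainwright, M.} and \textsc{Yu, B.} (2010). Restricted eigenvalue properties for correlated Gaussian designs. \textit{J. Mach. Learn. Res.}, \textbf{11} 2241--2259.

\bibitem{RV} \textsc{Rudelson, M.} and \textsc{Vershynin, R.} (2009). Smallest singular value of a random rectangular matrix. \textit{Comm. Pure Appl. Math.}, \textbf{62} 1707--1739.

\bibitem{Su} \textsc{Su, Y.}, \textsc{Li, J.} and \textsc{Liu, Y.} (2026). When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314.

\bibitem{Tib} \textsc{Tibshirani, R.} (1996). Regression shrinkage and selection via the lasso. \textit{J. Roy. Statist. Soc. Ser. B}, \textbf{58} 267--288.

\bibitem{Tropp} \textsc{Tropp, J.} (2004). Greed is good: algorithmic results for sparse approximation. \textit{IEEE Trans. Inform. Theory}, \textbf{50} 2231--2242.

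\bibitem{Vogt} \textsc{Vogt, M.} (2018). On the differences between $L_2$Boosting and the Lasso. arXiv:1812.05421.

\bibitem{Woj} \textsc{Wojtaszczyk, P.} (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. \textit{Found. Comput. Math.}, \textbf{10} 1--13.

\bibitem{Zhang} \textsc{Zhang, T.} (2011). Sparse recovery with orthogonal matching pursuit under RIP. \textit{IEEE Trans. Inform. Theory}, \textbf{57} 6215--6221.

\end{thebibliography}}

\end{document}
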